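\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm d}
\newcommand{\tC}{\widetilde C_n}

\title{Fermat costs at every mark spacing:\\ sharp thresholds and new limit shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gallo, Jonckheere and Wences introduced a first-passage percolation model on $n$ random points of a $d$-dimensional manifold, in which the exponent $\alpha>1$ of the step cost increases each time the path passes a mark. Consecutive marks must be $\delta_n$ apart, and their shape theorem holds for $\delta_n$ in a polynomial window. We find the limit in every regime with $\delta_n\to0$. Their limit holds for all exponent schedules if and only if $\delta_n\gg n^{-1/d}\log n$. When $\delta_n\asymp n^{-1/d}\log n$, it is replaced by the value of a control problem in which the path may wait, at a price set by a large deviation rate function. Three further phases lie below this scale. One of them, at $\delta_n\asymp n^{-(\alpha+1)/d}$, has a random limit. In the first two phases we also determine the exact scale of distances down to which the shape theorem is uniform.
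\end{abstract}

\section{Introduction}

\paragraph{From Fermat distances to Fermat costs.}
In the Euclidean first-passage percolation of Howard and Newman \cite{HN97,HN01}, a path moves through a Poisson process in $\R^d$ and pays $r^\alpha$ for a step of length $r$. The optimal cost is asymptotic to $\mu=\mu(d,\alpha)$ times the distance covered. Hwang, Damelin and Hero \cite{HDH} and Groisman, Jonckheere and Sapienza \cite{GJS} treated $n$ independent points with density $f$ on a manifold $S$. With $\beta=(\alpha-1)/d$, the optimal cost multiplied by $n^\beta$ then converges to the Fermat distance
\[
D(x,y)=\inf_\Gamma\int_\Gamma\rho,\qquad \rho=\mu f^{-\beta},
\]
where $\Gamma$ ranges over the curves from $x$ to $y$. Gromov--Hausdorff convergence and local rates were obtained in \cite{FBMG} and \cite{GLMM}.

Gallo, Jonckheere and Wences \cite{GJW} let the exponent depend on the past. Their path carries a clock, which advances by $\delta_n$ at each mark, and the exponent at clock time $t$ is $\alpha+A(t)/\log n$. They proved that the rescaled cost converges to
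\begin{equation}\label{eq:old}
\mu C_\infty(x,y)=\inf_\Gamma\int_0^{\operatorname{length}\Gamma}w(t)\rho(\Gamma(t))\,dt,\qquad w(t)=e^{-A(t)/d},
\end{equation}
the infimum being over piecewise smooth unit-speed curves. Their theorem bounds the relative error over all pairs at distance at least $b_n$, outside an event of probability $e^{-c_0n^{c_1}}$ with unspecified $c_0,c_1>0$. It requires a smooth $f$ and
\begin{equation}\label{eq:window}
Cn^{\eta/d}\le n^{1/d}\delta_n\le C'n^{\eta'/d},\qquad n^{1/d}b_n\gg n^{\alpha\eta'/d},\qquad 0<\eta<\eta'<1/\alpha .
\end{equation}
To our knowledge this is the only earlier shape theorem for the model.

\paragraph{The role of the mark spacing.}
It is observed in \cite{GJW} that a path could run its clock cheaply by shuttling between nearby points, and the spacing $\delta_n$ is introduced to put a price on this. We compute that price, which gives the following phase diagram.
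\begin{center}
\begin{tabular}{lll}
Spacing & Price of shuttling & Limit\\\hline
$n^{-1/d}\log n\ll\delta_n\ll1$ & same as travelling & $\mu C_\infty$\\
$\delta_n\sim\lambda n^{-1/d}\log n$ & less than travelling & control problem $V_\lambda$\\
$n^{-(\alpha+1)/d}\ll\delta_n\ll n^{-1/d}\log n$ & zero & $w(\infty)D$\\
$\delta_n\sim\kappa n^{-(\alpha+1)/d}$ & finite at random sites & random cost $G_\kappa$\\
$\delta_n\ll n^{-(\alpha+1)/d}$ & infinite & $w(0)D$
\end{tabular}
\end{center}
The first line contains the shape theorem of \cite{GJW}. There we need only a continuous density, impose no relation between $b_n$ and $\delta_n$, and give explicit exponents in the probability bound. In the first two lines, the relative error tends to zero uniformly exactly when $b_n\gg n^{-1/d}(\log n)^{\max\{1,\alpha/d\}}$. For comparison, the bound stated after \cite[Theorem 1]{HDH} for a constant exponent reaches $b_n\gg n^{-1/d}(\log n)^{1+2\alpha/d}$.

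\paragraph{Main mathematical challenges.}
The proof in \cite{GJW} applies a law of large numbers simultaneously to all segments of length $\delta_n$. Three things change near the threshold.

\emph{The two tails separate.} If $\alpha>d$, holes in the sample make that uniform law false well above the scale $n^{-1/d}\log n$. We therefore use only lower bounds at scale $\delta_n$, and build competitors from macroscopic pieces which are marked afterwards.

\emph{Rare segments can be reused.} One exceptionally cheap segment may be crossed order $1/\delta_n$ times, so it affects the limit. We must show that such segments lower the price of waiting but not the price of moving.

\emph{The exponent varies.} All large deviation estimates must tolerate a perturbation of $\alpha$, and in the critical window they must do so without loss in the exponential rate.

Several of our tools are classical. The lower-tail rate function goes back, on the lattice, to Grimmett and Kesten \cite{GK,Kesten}. Our formula for the cheapest segment of logarithmic length is an analogue of the Erd\H os--R\'enyi law \cite{ER}. The Poisson limit for closest pairs is due to Silverman and Brown \cite{SB}. The local comparison with a homogeneous process follows \cite{HDH,GJS}, and the tail exponent $\min\{1,d/\alpha\}$ already occurs in the moderate deviation bounds of \cite{HN01}.

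\paragraph{Organization of the paper.}
Section \ref{sec:main} defines the model, states Theorems \ref{th:shape}, \ref{th:low} and \ref{th:sharp}, and outlines the proofs. These occupy Sections \ref{sec:prelim}--\ref{sec:final} and the appendix.

\section{Fermat costs with arbitrary spacing: Main results}\label{sec:main}

\subsection{The microscopic model}

Let $Q_n=\{X_1,\dots,X_n\}$ be an i.i.d.\ sample with density $f$ on an embedded manifold $S$. Let $\dist$ be either the geodesic distance $\dist_S$ or the ambient Euclidean distance $\dist_E$. All results hold for both choices. We abbreviate $|xy|=\dist_S(x,y)$.

A \emph{path} is a finite sequence $\pi=(q_1,\dots,q_N)$. As in \cite{GJW}, vertices may be repeated. A \emph{marking} is a sequence of indices $1=\iota(1)<\dots<\iota(m)\le N$. It is \emph{$\dist$-admissible} if $\dist(q_{\iota(k)},q_{\iota(k+1)})\ge\delta_n$ for all $k<m$. During the step $(q_i,q_{i+1})$ the \emph{clock} reads $\tau_i=\delta_n\#\{k:\iota(k)\le i\}$.

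\begin{definition}[Fermat cost \cite{GJW}]
For $x,y\in S$ set
\[
C_n(x,y)=\inf\sum_{i=1}^{N-1}\dist(q_i,q_{i+1})^{\alpha+A(\tau_i)/\log n},\qquad \tC=n^\beta C_n .
\]
The infimum is over paths in $Q_n\cup\{x,y\}$ from $x$ to $y$ and their $\dist$-admissible markings.
\end{definition}

\subsection{Assumptions}

The following are in force throughout.

\begin{assumption}
$S$ is a smooth, compact, connected submanifold of a Euclidean space, without boundary and of dimension $d\ge1$. The density $f$ is continuous and positive.
\end{assumption}

\begin{assumption}
We have $\alpha>1$, and $A:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, with $\bar A=\sup A<\infty$. Moreover $0<\delta_n\to0$ and $0<b_n\le1$.
\end{assumption}

The results are expressed in terms of
\[
\lambda_n=\frac{n^{1/d}\delta_n}{\log n},\qquad \kappa_n=n^{(\alpha+1)/d}\delta_n,\qquad \gamma=\min\{1,d/\alpha\}.
\]

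\subsection{Statements}

\paragraph{The price of waiting.}
Let $\Xi$ be a Poisson process of unit intensity in $\R^d$. Let $T_p(u,v)$ be the infimum of $\sum|q_{i+1}-q_i|^p$ over paths from $u$ to $v$ with interior vertices in $\Xi$. Write $T=T_\alpha$ and $T_p(\ell)=T_p(0,\ell e_1)$.

\begin{proposition}\label{prop:rate}
For every $s>0$ the limit
\[
I(s)=-\lim_{\ell\to\infty}\ell^{-1}\log\P(T(\ell)\le s\ell)
\]
exists. The function $I$ is convex, and is a decreasing homeomorphism from $(0,\mu]$ onto $[0,\infty)$.
\end{proposition}

For $\lambda\in(0,\infty]$ and $z\in S$ define
\[
\sigma_\lambda(z)=f(z)^{-\beta}\,I^{-1}\Big(\frac1{\lambda f(z)^{1/d}}\Big),
\]
and put $\sigma_0=0$. Thus $\sigma_\infty=\rho$, and $0<\sigma_\lambda<\rho$ when $0<\lambda<\infty$. Set
\begin{equation}\label{eq:V}
V_\lambda(x,y)=\inf\int_0^\tau w(t)\Big[\rho(\Gamma(t))\,|\Gamma'(t)|+\sigma_\lambda(\Gamma(t))\big(1-|\Gamma'(t)|\big)\Big]dt,
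\end{equation}
where the infimum is over $\tau\ge0$ and $1$-Lipschitz curves $\Gamma:[0,\tau]\to S$ from $x$ to $y$. Lemma \ref{le:plan} below shows that $V_\infty=\mu C_\infty$.

\paragraph{Shape theorem at and above the logarithmic scale.}

\begin{theorem}\label{th:shape}
Suppose that $\lambda_n\to\lambda\in(0,\infty]$ and
\begin{equation}\label{eq:bn}
(n^{1/d}b_n)^\gamma/\log n\to\infty .
\end{equation}
For every $\eps>0$ there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:shape}
\P\Big(\sup_{|xy|\ge b_n}\Big|\frac{\tC(x,y)}{V_\lambda(x,y)}-1\Big|>\eps\Big)\le e^{-cn^{1/d}\delta_n}+e^{-c(n^{1/d}b_n)^\gamma}.
\end{equation}
The same bound, with $b_n=1$, holds for $\P(\sup_{S\times S}|\tC-V_\lambda|>\eps)$.
\end{theorem}

Under \eqref{eq:window} we have $\lambda=\infty$, and the right side of \eqref{eq:shape} is stretched exponential in $n$. This recovers the theorem of \cite{GJW}.

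\paragraph{Below the logarithmic scale.}
Let $\omega_d$ be the volume of the unit ball of $\R^d$. Let $\mathcal P$ be a Poisson process on $S\times[0,\infty)$ with intensity $\frac d2\,\omega_df(z)^2u^{d-1}\,dz\,du$. For $0<\kappa<\infty$ set
\begin{equation}\label{eq:G}
G_\kappa(x,y)=\inf\Big\{\sum_{j=0}^mw(t_j)D(z_j,z_{j+1})+\frac1\kappa\sum_{j=1}^mu_j^\alpha\int_{t_{j-1}}^{t_j}w(t)^2dt\Big\}.
\end{equation}
Here $z_0=x$ and $z_{m+1}=y$. The infimum is over $m\ge0$, atoms $(z_1,u_1),\dots,(z_m,u_m)$ of $\mathcal P$, and times $0=t_0\le\dots\le t_m$.

\begin{theorem}\label{th:low}
Suppose that $\lambda_n\to0$ and $\kappa_n\to\kappa\in[0,\infty]$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] If $\kappa=\infty$, then $\sup_{S\times S}|\tC-w(\infty)D|\to0$.
\item[(b)] If $0<\kappa<\infty$, the samples can be coupled with $\mathcal P$ so that $\sup_{Q_n\times Q_n}|\tC-G_\kappa|\to0$.
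\item[(c)] If $\kappa=0$, then $\sup_{Q_n\times Q_n}|\tC-w(0)D|\to0$.
\end{enumerate}
\end{theorem}

The end points in (b) and (c) are sample points because an arbitrary end point could form an artificially close pair with a point of $Q_n$.

Every sequence $\delta_n\to0$ has a subsequence covered by Theorem \ref{th:shape} or \ref{th:low}, so the list of limits is complete. All the limits are continuous. Pairing each point of $S$ with a nearest sample point therefore gives, in every phase, convergence of $(Q_n,\tC)$ in the distance between cost spaces used in \cite{GJW}.

\paragraph{Sharpness.}
Consider the property
\begin{equation}\label{eq:classical}
\sup_{S\times S}|\tC-\mu C_\infty|\to0\quad\text{in probability}.
\end{equation}
Write $\Delta$ for the geodesic diameter of $S$.

\begin{theorem}\label{th:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If $A$ is not constant on $[0,\Delta]$, there is $\lambda_c\in(0,\infty]$ such that \eqref{eq:classical} holds if and only if $\liminf\lambda_n\ge\lambda_c$. For the uniform density,
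\[
\lambda_c=\frac{\operatorname{vol}(S)^{1/d}}{I((1-\vartheta)\mu)},\qquad \vartheta=\inf_{t>0}\frac{\int_\Delta^{\Delta+t}w}{\int_0^tw}\in(0,1).
\]
\item[(b)] Given $S$, $f$ and $\alpha$, property \eqref{eq:classical} holds for every $A$ if and only if $\lambda_n\to\infty$.
\item[(c)] If $\lambda_n\to\lambda\in(0,\infty]$ and \eqref{eq:bn} fails, the supremum in \eqref{eq:shape} does not tend to $0$ in probability.
\end{enumerate}
\end{theorem}

\paragraph{Heuristics for the two scales.}
Near $z$, a segment of length $\delta_n$ has length $\ell=\lambda_nf(z)^{1/d}\log n$ in the units of $\Xi$. It costs at most $s\ell$ with probability about $e^{-\ell I(s)}$, and there are $n^{1-o(1)}$ places to look. The cheapest segment thus satisfies $\ell I(s)=\log n$, which gives $\sigma_\lambda$. For very small $\delta_n$ it is best to shuttle across one of the closest pairs, whose length is of order $n^{-2/d}$. A unit of clock time then has rescaled cost of order $n^\beta n^{-2\alpha/d}/\delta_n=1/\kappa_n$.

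\subsection{Overview of the proof}

\begin{itemize}
\item \textbf{Step 1} (Section \ref{sec:step1}) estimates the probability of cheap mesoscopic segments. It deduces a shape theorem for a constant exponent, and finds the segments on which a path should wait.
\item \textbf{Step 2} (Section \ref{sec:step2}) turns a marked path into a curve admissible in \eqref{eq:V}, and conversely. The main point is that cheap segments form small clusters, so they contribute almost nothing to the displacement.
\item \textbf{Final step} (Section \ref{sec:final}) combines these bounds, treats the closest pairs and proves sharpness.
\end{itemize}
Section \ref{sec:prelim} gathers the tools. The estimates on $\Xi$, including Proposition \ref{prop:rate}, are proved in Appendix \ref{app}.

\section{Notation and preliminaries}\label{sec:prelim}

Constants $c,C>0$ may change between occurrences. They never depend on $n$ or on points of $S$, and $n$ is always large.

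\subsection{Paths and links}

The \emph{span} of a path is the distance between its ends. A path is \emph{over} a set $X$ if its interior vertices lie in $X$. It is \emph{almost over} $X$ if it is over $X\cup\{x,y\}$ for some $x,y$. Put $c_p(\pi)=\sum_i|q_iq_{i+1}|^p$, and use the same notation in $\R^d$. By Minkowski's inequality,
\begin{equation}\label{eq:mink}
\text{moving one vertex by $h$ changes $c_p^{1/p}$ by at most $2h$.}
\end{equation}
For $a\in[0,\bar A]$ and $p=\alpha+a/\log n$, let
\[
H_a(\pi)=n^{(p-1)/d}c_p(\pi)=e^{a/d}n^\beta c_p(\pi).
\]
The \emph{price} of a marked path is $n^\beta$ times its cost, with steps measured by $\dist_S$. A portion $\pi$ travelled at clock time $t$ has price $w(t)H_{A(t)}(\pi)$. If all steps have length at most $1$, then
\begin{equation}\label{eq:mono}
a\mapsto e^{-a/d}H_a(\pi)\ \text{ is non-increasing.}
\end{equation}
Hence, at the expense of a factor $1+O(\eta)$, we can round $a$ up or down to a finite grid of mesh $\eta$.

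The two choices of $\dist$ can be treated together. We have $\dist_E\le\dist_S$, and $\dist_S/\dist_E\to1$ uniformly as $\dist_E\to0$. The price of a path with a $\dist_E$-admissible marking bounds both versions of $\tC$ from above. For lower bounds only paths of bounded rescaled cost matter. Their steps have length $o(1)$, so the two ways of measuring them agree up to a factor $1+o(1)$. It thus suffices to bound from below the price of paths with $\dist_S$-admissible markings and steps of length at most $1$.

We view a path as a curve by joining consecutive vertices with minimizing geodesics. It can then be cut at any point, even inside a step. Since $r_1^p+r_2^p\le(r_1+r_2)^p$, cutting does not increase the total of $c_p$. Call a curve from $u$ to $v$ an \emph{$h$-link} if $|uv|\ge h$ and the curve stays in $\bar B(u,3h)$.

\begin{lemma}\label{le:cut}
A curve of finite length and span at least $h$, in $S$ or in $\R^d$, can be cut into finitely many $h$-links.
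\end{lemma}

\begin{proof}
Let $u,v$ be its ends. If it is not a link, consider its first points at distances $h$ and $3h$ from $u$. They are at least $2h$ apart, so one of them is at distance at least $h$ from $v$. Cut there. The first piece is a link. The second has span at least $h$, and is shorter than the original curve by at least $h$. Iterate.
\end{proof}

\subsection{Estimates for the homogeneous model}

Let $F(\ell,s,p)$ be the event that some path $\pi\subset B(0,5\ell)$, almost over $\Xi$, has span at least $\ell$ and satisfies $c_p(\pi)\le s\cdot\operatorname{span}(\pi)$.

\begin{lemma}\label{le:tails}
For each $s\ne\mu$, $s>0$, there are $c>0$ and $p_0>\alpha$ such that the following hold for all large $\ell$ and all $p\in[\alpha,p_0]$.
\begin{enumerate}
\item[(a)] If $s>\mu$, then with probability at least $1-\exp(-c\ell^{\min\{1,d/p\}})$ some path over $\Xi$ from $0$ to $\ell e_1$, contained in $B(0,2\ell)$, has $c_p\le s\ell$.
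\item[(b)] If $s<\mu$, then $\P(F(\ell,s,p))\le e^{-c\ell}$.
\item[(c)] If $s<s'<\mu$ and $K$ are fixed, and $p\le\alpha+K/\ell$, then $\P(F(\ell,s,p))\le e^{-\ell I(s')}$.
\end{enumerate}
\end{lemma}

\subsection{Local comparison with the homogeneous model}

Fix a small $\eta>0$. Taking Poisson numbers of terms from one i.i.d.\ sequence gives Poisson processes $\Pi^\pm$ of intensities $(1+\eta)^{\pm1}nf$, with $\Pi^-\subset Q_n\subset\Pi^+$ outside an event of probability $e^{-cn}$. We discard this event without further mention.

Choose $r_0<1/2$ so small that the following hold on every ball $B(z,r_0)$. The map $\exp_z^{-1}$ is $(1+\eta)$-bi-Lipschitz, the density of the sample in this chart is within a factor $1+\eta$ of $f(z)$, and
\begin{equation}\label{eq:Dlocal}
D(u,v)=(1+O(\eta))\rho(z)|uv|.
\end{equation}
Set $\nu_\pm=(1+\eta)^{\pm2}nf(z)$ and $\phi_\pm=\nu_\pm^{1/d}\exp_z^{-1}$, defined on $B(z,r_0)$. By superposition, $\phi_+(\Pi^+)$ is contained in a copy of $\Xi$. By thinning, $\phi_-(\Pi^-)$ contains the restriction of a copy of $\Xi$ to the image of $\phi_-$. For a path with vertices in $B(z,r_0)$, uniformly in $a$,
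\begin{equation}\label{eq:chart}
H_a(\pi)=(1+O(\eta))\,f(z)^{-\beta}\nu_\pm^{-1/d}\,c_p(\phi_\pm\pi).
\end{equation}
In each proof below, $\eta$ and then $r_0$ are chosen small in terms of $\eps$.

\subsection{Properties of the macroscopic costs}

Since $w$ is non-increasing, concatenation shows that $V_\lambda$ and $G_\kappa$ satisfy the triangle inequality. Both lie between $w(\infty)D$ and $w(0)D$, so both are Lipschitz. For $\lambda>0$ the integrand in \eqref{eq:V} is bounded below, so a curve of cost $K$ has duration at most $CK$. In particular
\begin{equation}\label{eq:Vlocal}
w(C|xy|)D(x,y)\le V_\lambda(x,y)\le w(0)D(x,y).
\end{equation}

\begin{lemma}\label{le:plan}
Let $\lambda\in(0,\infty]$ and $\eps\in(0,1)$. There is $m$ with the following property. For all $x,y$ there are points $x=z_0,\dots,z_m=y$ and waiting times $s_j\ge0$ such that
\[
\sum_{j<m}w(t_j)\big[\sigma_\lambda(z_j)s_j+D(z_j,z_{j+1})\big]\le V_\lambda(x,y)+\eps,\qquad\text{where } t_j=\sum_{i<j}(s_i+|z_iz_{i+1}|).
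\]
If $\lambda=\infty$, we can take all $s_j=0$. Consequently $V_\infty=\mu C_\infty$.
\end{lemma}

\begin{proof}
Take an $\eps/2$-optimal curve $\Gamma$. Its duration $\tau$ is bounded uniformly in $x,y$. Put $z_j=\Gamma(j\tau/m)$ and $s_j=\tau/m-|z_jz_{j+1}|$, so that $t_j=j\tau/m$. The integrand in \eqref{eq:V} equals $w[\sigma_\lambda+(\rho-\sigma_\lambda)|\Gamma'|]$, and $\rho\ge\sigma_\lambda$. By uniform continuity its integral over $[t_j,t_{j+1}]$ is at least
\[
w(t_j)\big[\sigma_\lambda(z_j)s_j+\rho(z_j)|z_jz_{j+1}|\big]-o(1/m).
\]
Sum over $j$ and use \eqref{eq:Dlocal}.

If $\lambda=\infty$, replace each wait by a round trip to a point at distance $s_j/2$. This triples $m$ and changes the sum by $o(1)$. Joining the resulting points by nearly $D$-optimal curves gives a curve that reaches $z_j$ after arc length at least $t_j$. Hence $\mu C_\infty\le V_\infty+\eps$. The inequality $V_\infty\le\mu C_\infty$ is immediate.
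\end{proof}

\section{Step 1: Mesoscopic segments}\label{sec:step1}

\subsection{Cheap links are rare}

Fix $\eps\in(0,1/2)$, and let $\psi$ be $\rho$ or $\sigma_\lambda$. An $h$-link $\pi$ from $u$ to $v$ is \emph{$\psi$-cheap} if it is a path almost over $\Pi^+$ and
\[
H_a(\pi)<(1-\eps)\psi(u)|uv|\quad\text{for some }a\in[0,\bar A].
\]
Let $E(z,h,\psi)$ be the event that a $\psi$-cheap $h$-link starts in $\bar B(z,h)$. It depends only on $\Pi^+\cap\bar B(z,4h)$.

\begin{lemma}\label{le:cheap}
The following bounds are uniform in $z\in S$.
\begin{enumerate}
\item[(a)] If $Cn^{-1/d}\le h\le r_0/5$, then $\P(E(z,h,\rho))\le e^{-cn^{1/d}h}$.
\item[(b)] If $\lambda_n\to\lambda\in(0,\infty)$, then $\P(E(z,\delta_n,\sigma_\lambda))\le n^{-1-c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell=\nu_+^{1/d}h/(1+\eta)$ and $s_z=f(z)^\beta\psi(z)$. Round $a$ up to a grid and apply $\phi_+$. By \eqref{eq:chart}, the event $E(z,h,\psi)$ implies $F(\ell,(1-\eps/2)s_z,p)$ for one of a bounded number of exponents $p=\alpha+O(1/\log n)$. If $\psi=\rho$, then $s_z=\mu$, and Lemma \ref{le:tails}(b) gives (a).

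In (b), $s_z$ ranges over a compact subset of $(0,\mu)$. Therefore $I((1-\eps/4)s_z)\ge(1+c')I(s_z)$, with $c'>0$ independent of $z$ and $\eta$. By the definition of $\sigma_\lambda$ we have $\ell I(s_z)=(1+O(\eta))\log n$. Lemma \ref{le:tails}(c) applies since $\ell\asymp\log n$, and it is uniform in $z$ by monotonicity and compactness. The probability is thus at most $Cn^{-(1+c')(1-O(\eta))}$. Take $\eta$ small.
\end{proof}

\subsection{Shape theorem for a constant exponent}

\begin{proposition}\label{prop:const}
Let $\eps\in(0,1/2)$ and write $b=b_n$.
\begin{enumerate}
\item[(a)] Suppose $n^{1/d}b/\log n\to\infty$. With probability at least $1-e^{-cn^{1/d}b}$, every path almost over $Q_n$, with ends $u,v$ such that $|uv|\ge b$, satisfies $H_a\ge(1-\eps)D(u,v)$ for all $a\in[0,\bar A]$.
\item[(b)] Suppose \eqref{eq:bn}. With probability at least $1-e^{-c(n^{1/d}b)^\gamma}$ the following holds for all $u,v\in S$ and $a\in[0,\bar A]$. Some path over $Q_n$ from $u$ to $v$, with steps of length at most $1$, has $H_a\le(1+\eps)D(u,v)$ if $|uv|\ge b$, and $H_a\le Cb$ otherwise. Here $C$ does not depend on $\eps$ or $b$.
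\end{enumerate}
\end{proposition}

\begin{proof}
Replacing $b$ by $\min\{b,r_0/20\}$, we may assume $b\le r_0/20$.

(a) Sum the bound of Lemma \ref{le:cheap}(a), with $\eps/2$ in place of $\eps$, over a $b$-net of $S$ with at most $n$ points. With the stated probability there is no $\rho$-cheap $b$-link. Cut the path into $b$-links, and use \eqref{eq:Dlocal} and the triangle inequality for $D$.

(b) Take an $n^{-1/d}$-net with $O(n)$ points. Consider net points $z,z'$ with $b/3\le|zz'|\le5b$, and $a$ in a grid. Lemma \ref{le:tails}(a) and \eqref{eq:chart} give a path over $Q_n$ from $z$ to $z'$ with $H_a\le(1+O(\eta))D(z,z')$. The failure probability is at most $e^{-c(n^{1/d}b)^\gamma}$, because $\ell^{\min\{1,d/p\}}\ge c\ell^\gamma$ when $\ell\le Cn^{1/d}$ and $p-\alpha=O(1/\log n)$. By \eqref{eq:bn} we can take a union bound. We can also require that every point of $S$ is within $\eta b$ of $Q_n$, which fails with probability at most $Cne^{-cnb^d}$.

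By \eqref{eq:mink}, moving the ends by $n^{-1/d}$ changes $H_a^{1/p}$ by $O(n^{-1/(dp)})=o(b^{1/p})$. Together with \eqref{eq:mono}, this extends the estimate to all $a$ and all pairs at distance in $[b/2,4b]$.

If $|uv|\ge b$, cut a nearly $D$-optimal curve into $b$-links. Move each intermediate cut point to a sample point within $\eta b$, and concatenate the paths just found. If $|uv|<b$, go through a sample point whose distance from $u$ lies in $[2b,3b]$.
\end{proof}

\subsection{Where to wait}

A \emph{station} is a path with all its vertices in $Q_n$ and with ends at Euclidean distance at least $\delta_n$. By running back and forth along a station and marking its ends, one advances the clock by $\delta_n$ per crossing.

\begin{lemma}\label{le:station}
Suppose $\lambda_n\to\lambda\in[0,\infty)$ and $\kappa_n\to\infty$. Fix $\eps>0$ and $r\in(0,1/2)$. With probability tending to $1$, every ball $B(z,r)$ contains a station such that
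\[
H_a\le(\sigma_\lambda(z)+\eps)\delta_n\quad\text{for all }a\in[0,\bar A].
\]
If $\lambda>0$, the failure probability is at most $1/n$.
\end{lemma}

\begin{proof}
By compactness and the continuity of $\sigma_\lambda$, it suffices to treat finitely many balls of a small radius $r<r_0$. Fix one, and work with $\Xi$ in its image under $\phi_-$. This image is a ball of volume of order $n$.

\emph{The case $\lambda>0$.} Let $s=f(z)^\beta\sigma_\lambda(z)$, and choose $s'\in(s,\mu)$ close to $s$ before choosing $\eta$. Put $\ell=(1+3\eta)\nu_-^{1/d}\delta_n$. Increasing events of a Poisson process are positively correlated (the Harris--FKG inequality \cite{LP}). So with probability at least $e^{-\ell(I(s')+o(1))}$ we have $T(\ell)\le s'\ell$, and $\Xi$ meets the unit balls around $0$ and $\ell e_1$.

If a path from $0$ with $c_\alpha\le\mu\ell$ leaves $B(0,\ell^2)$, then $F(\ell^2,\mu/2,\alpha)$ occurs, which has probability at most $e^{-c\ell^2}$. By \eqref{eq:mink} we conclude that, with probability at least $e^{-\ell(I(s')+o(1))}$, a given ball of radius $\ell^2$ contains a path with all vertices in $\Xi$, span at least $\ell-2$, and $c_\alpha\le(s'+o(1))\ell$.

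Since $I(s')<I(s)$, this probability is at least $n^{-1+c}$ for small $\eta$. There is room for $n^{1-o(1)}$ disjoint balls of radius $\ell^2$. One of them contains such a path, except with probability $\exp(-n^{c/2})$. The steps of the path are shorter than $\ell$, so $c_p\le\ell^{p-\alpha}c_\alpha=(1+o(1))c_\alpha$. Its preimage in $S$ has span at least $(1+\eta)\delta_n$, so it is a station, and \eqref{eq:chart} bounds $H_a$ as required.

\emph{The case $\lambda=0$.} Put
\[
\ell=2\nu_-^{1/d}\delta_n,\qquad h=\min\{\eta^{1/(\alpha-1)},(\eta\ell)^{1/\alpha}\},\qquad m=\lceil\ell/h\rceil.
\]
Consider a row of $m+1$ balls of radius $h/2$, with collinear centres spaced by $2h$. If each ball meets $\Xi$, we obtain a path of span at least $\ell$ with steps at most $3h\le1$. It satisfies $c_p\le m(3h)^\alpha\le2\cdot3^\alpha\eta\ell$, and gives a station with $H_a\le C\eta\delta_n$.

There is room for $cn(mh)^{-d}$ disjoint rows, and each is fully occupied with probability at least $(ch^d)^{m+1}$. It remains to check that the product of these two numbers diverges. If $h=\eta^{1/(\alpha-1)}$, then $m=o(\log n)$ and the product is $n^{1-o(1)}$. Otherwise $\ell=h^\alpha/\eta\le h$, so $m=1$, and the product is of order $nh^d\asymp\kappa_n^{d/\alpha}$.
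\end{proof}

\section{Step 2: From marked paths to controlled curves}\label{sec:step2}

In this section $\lambda_n\to\lambda\in(0,\infty]$. We write $\delta=\delta_n$ and $\sigma=\sigma_\lambda$.

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
Let $\eps\in(0,1/2)$. With probability at least $1-e^{-cn^{1/d}\delta}$ the following hold, with $C$ independent of $\eps$.
\begin{enumerate}
\item[(a)] Along an admissibly marked path almost over $Q_n$ of price $K$, the clock never exceeds $CK+\delta$.
\item[(b)] $\tC\ge V_\lambda-C\eps$ on $S\times S$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{The good event.} Let $\mathcal B$ be the set of starting points of $\rho$-cheap $\delta$-links. We claim that there is an integer $m=m(\eps)$ such that, with $R=24m/\eps$, the following hold with the stated probability.
\begin{enumerate}
\item[(E1)] There is no $\sigma$-cheap $\delta$-link.
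\item[(E2)] The intersection of $\mathcal B$ with any ball of radius $R\delta$ is covered by $m$ closed balls of radius $9\delta$.
\end{enumerate}
Let $Z$ be a maximal $\delta$-separated subset of $S$. It has at most $n$ points, so (E1) follows from Lemma \ref{le:cheap}. If $\lambda=\infty$, then (E1) says that $\mathcal B$ is empty.

If $\lambda<\infty$, flag $z\in Z$ when $E(z,\delta,\rho)$ occurs. This has probability at most $n^{-c_1}$ for some $c_1>0$. Flags at points more than $8\delta$ apart are independent. Take $m=\lceil3/c_1\rceil$. The probability that some ball of radius $(R+1)\delta$ contains $m$ flagged points, pairwise more than $8\delta$ apart, is at most
\[
n(CR^d)^mn^{-c_1m}\le1/n.
\]
Outside this event, the flagged points in any such ball are covered by $m$ closed balls of radius $8\delta$. Every point of $\mathcal B$ is within $\delta$ of a flagged point, which gives (E2).

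\textbf{Decomposition into links.} Assume (E1) and (E2), and consider a marked path of price $K$ from $x$ to $y$. Discard the part after the last mark for the moment. Cut each portion between consecutive marks into $\delta$-links. If the discarded part has span at least $\delta$, cut it into $\delta$-links too. Let $v_0=x,v_1,\dots,v_N$ be the successive ends of the links, so that $|v_Ny|<\delta$. Put
\[
h_j=|v_{j-1}v_j|\in[\delta,3\delta],\qquad t_j=h_1+\dots+h_j.
\]
On the $j$th link the clock reads at most $j\delta\le t_j$. Call $j$ \emph{regular} if $v_{j-1}\notin\mathcal B$. By (E1) and the definition of $\mathcal B$,
\begin{equation}\label{eq:sum}
\frac K{1-\eps}\ge\sum_{j=1}^Nw(t_j)\sigma(v_{j-1})h_j+\sum_{j\text{ regular}}w(t_j)(\rho-\sigma)(v_{j-1})h_j .
\end{equation}
Thus $t_N\le CK$. The clock never exceeds $(N+1)\delta\le t_N+\delta$, which proves (a). For (b) we may assume that $K$, and hence $t_N$, is bounded.

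\textbf{Regular links carry the displacement.} Let $j_0=0$. Let $j_{i+1}$ be the first $j>j_i$ with $|v_{j_i}v_j|\ge R\delta$, as long as there is one. Put $J_i=(j_i,j_{i+1}]$ and $g_i=|v_{j_i}v_{j_{i+1}}|\in[R\delta,(R+3)\delta]$.

As $j$ runs through $J_i$, the intervals with ends $|v_{j_i}v_{j-1}|$ and $|v_{j_i}v_j|$ cover $[0,g_i]$. The $j$th interval has length at most $h_j\le3\delta$. By (E2), all intervals with irregular $j$ lie within $12\delta$ of a set of $m$ real numbers. Therefore
\begin{equation}\label{eq:regular}
\sum_{j\in J_i\text{ regular}}h_j\ge g_i-24m\delta\ge(1-\eps)g_i .
\end{equation}
This holds however often the cheap links are reused.

\textbf{Construction of a curve.} On $[t_{j_i},t_{j_{i+1}}]$, let $\Gamma$ rest at $v_{j_i}$ and then, during the last $g_i$ units of time, follow a unit-speed geodesic to $v_{j_{i+1}}$. This is possible because $t_{j_{i+1}}-t_{j_i}\ge g_i$. All points involved are within $(R+3)\delta=o(1)$ of $v_{j_i}$. By uniform continuity,
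\[
\int_{t_{j_i}}^{t_{j_{i+1}}}w\,\sigma(\Gamma)\,dt\le\sum_{j\in J_i}\big[w(t_j)\sigma(v_{j-1})+o(1)\big]h_j .
\]
By \eqref{eq:regular} and the monotonicity of $w$,
\begin{align*}
\int_{t_{j_i}}^{t_{j_{i+1}}}w\,(\rho-\sigma)(\Gamma)|\Gamma'|\,dt
&\le\big[w(t_{j_{i+1}})(\rho-\sigma)(v_{j_i})+o(1)\big]g_i\\
&\le\frac1{1-\eps}\sum_{j\in J_i\text{ regular}}\big[w(t_j)(\rho-\sigma)(v_{j-1})+o(1)\big]h_j .
\end{align*}
The last of the points $v_{j_i}$ is within $(R+1)\delta$ of $y$, so $\Gamma$ can be continued to $y$ at cost $o(1)$. Summing over $i$ and using \eqref{eq:sum} gives $V_\lambda(x,y)\le(1-\eps)^{-2}K+o(1)$, uniformly in the path. This proves (b).
\end{proof}

\subsection{The upper bound}

We first show that any path of bounded cost can be marked so that the clock keeps up with the distance covered.

\begin{lemma}\label{le:mark}
Fix $r,K>0$. Let $\pi$ be a path from $u$ to $v$ with $|uv|\ge r$ and $H_a(\pi)\le K$ for some $a\in[0,\bar A]$. Then $\pi$ has a $\dist_E$-admissible marking which includes its last vertex and advances the clock by at least $|uv|-o(1)$, uniformly in $\pi$.
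\end{lemma}

\begin{proof}
Fix $\eta>0$ and put $\delta'=(1+\eta)\delta$. The steps longer than $\eta\delta$ have total length at most
\[
(\eta\delta)^{1-p}c_p(\pi)=(\eta n^{1/d}\delta)^{1-p}H_a(\pi)=o(1).
\]
Set $u_0=u$. While $|uu_k|\le|uv|-\delta'$, let $u_{k+1}$ be the first later vertex with $|uu_{k+1}|\ge|uu_k|+\delta'$. The procedure ends at some $u_N$ with $|uu_N|>|uv|-\delta'$. Mark $u_0,\dots,u_{N-1}$ and $v$. Consecutive marks are at geodesic distance at least $\delta'$, hence at Euclidean distance at least $\delta$.

Each increment $|uu_{k+1}|-|uu_k|$ is at most $\delta'$ plus the length of the step arriving at $u_{k+1}$. Therefore $|uv|\le(1+2\eta)N\delta+o(1)$, and $\eta$ is arbitrary.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\eps\in(0,1/2)$. With probability at least $1-e^{-cn^{1/d}\delta}-e^{-cn^{\gamma/d}}$ we have $\tC\le V_\lambda+C\eps$ on $S\times S$, with $C$ independent of $\eps$.
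\end{proposition}

\begin{proof}
Take $m$ from Lemma \ref{le:plan}, and let $r>0$ be small in terms of $\eps$ and $m$. Work on the event of Proposition \ref{prop:const}(b) with $b=r$. If $\lambda<\infty$, work also on the event of Lemma \ref{le:station}.

Given $x,y$, let $z_j,s_j,t_j$ be as in Lemma \ref{le:plan}, and put $x_{-1}=x$. For $j=0,\dots,m$ in turn, choose a point $z$ with $|zz_j|\le4r$ and $|zx_{j-1}|\ge2r$, and then a sample point $x_j\in B(z,r)$. If $\lambda<\infty$, take $x_j$ to be an end of a station with $H_a\le(\sigma(z_j)+2\eps)\delta$ for all $a$.

Travel from $x$ to $x_0$. For $j=0,\dots,m-1$, make $\lceil s_j/(2\delta)\rceil$ round trips along the station at $x_j$, and then travel to $x_{j+1}$. There are no round trips when $\lambda=\infty$. Finally travel from $x_m$ to $y$. All journeys use the paths of Proposition \ref{prop:const}(b). The one from $x_j$ to $x_{j+1}$ uses $a=A(t_j')$, where $t_j'=(t_j-11mr)^+$, and the first and last use $a=A(0)$. Mark every journey but the last by Lemma \ref{le:mark}, and mark the end of every crossing of a station.

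This marking is $\dist_E$-admissible. Since $|x_jx_{j+1}|\ge|z_jz_{j+1}|-10r$, the clock reads at least $t_j'$ on arrival at $x_j$. By \eqref{eq:mono}, the price is at most
\[
\sum_{j<m}w(t_j')\Big[(\sigma(z_j)+2\eps)(s_j+2\delta)+(1+\eps)D(z_j,z_{j+1})\Big]+Cmr .
\]
As $\sum s_j\le C$ and $w$ is uniformly continuous, this is at most $V_\lambda(x,y)+C\eps$ for small $r$.
\end{proof}

\section{Final step: Proofs of the theorems}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{th:shape}]
Propositions \ref{prop:lower} and \ref{prop:upper} give the bound on $\sup|\tC-V_\lambda|$. Since $V_\lambda(x,y)\ge c|xy|$, they also control the relative error over $|xy|\ge r$, for any fixed $r>0$.

Suppose now that $b_n\le|xy|\le r$, and work also on the events of Proposition \ref{prop:const}. Marking only the first vertex gives $\tC(x,y)\le(1+\eps)w(0)D(x,y)\le Cr$. By Proposition \ref{prop:lower}(a), the clock of a nearly optimal path stays below $C'r$. Then \eqref{eq:mono} and Proposition \ref{prop:const}(a) give $\tC(x,y)\ge(1-2\eps)w(C'r)D(x,y)$. Compare with \eqref{eq:Vlocal}, take $r$ small, and rename $\eps$.
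\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
By \eqref{eq:mono} and Proposition \ref{prop:const} with $b_n=1/\log n$, we have, uniformly and in probability,
\begin{equation}\label{eq:sandwich}
w(\infty)D-o(1)\le\tC\le w(0)D+o(1).
\end{equation}

\textbf{Part (a).} Fix $t,\eps,r>0$ with $r$ small. By Lemma \ref{le:station}, with high probability every $x$ is at distance between $r$ and $3r$ from the end of a station with $H_a\le\eps\delta_n$. Travel there, shuttle until the clock passes $t$, and travel to $y$. The price is at most
\[
Cr+\eps(t+2\delta_n)+(1+\eps)w(t)D(x,y).
\]
Take $t$ large and then $\eps,r$ small, and combine with \eqref{eq:sandwich}.

\textbf{Close pairs.} From now on $\kappa<\infty$. Let
\[
\mathcal P_n=\{(X_i,n^{2/d}|X_iX_j|):i<j\}.
\]
As in \cite{SB}, $\mathcal P_n$ converges in law to $\mathcal P$. We recall the argument. Let $B\subset S\times[0,U]$ be a finite union of products of Borel sets and intervals. Then $\#(\mathcal P_n\cap B)$ is a sum of indicators $\xi_{ij}$, and its mean converges to the intensity of $B$. Each indicator is independent of the family of those indexed by pairs disjoint from $\{i,j\}$.

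By the Chen--Stein bound \cite[Theorem 1]{AGG}, the total variation distance from the count to the Poisson law with the same mean is at most a constant times $\sum\E\xi\,\E\xi'+\sum_{\xi\ne\xi'}\E[\xi\xi']$, with sums over overlapping pairs. This is $O(n^3n^{-4})$. Convergence of means and void probabilities implies convergence in law to a simple point process \cite{Kal}, and the claim follows.

Fix $U>0$. Call two distinct sample points a \emph{close pair} if their distance is at most $Un^{-2/d}$. Call a step \emph{short} if it crosses a close pair. Any other step of positive length in $Q_n$ has price at least $\frac12U^\alpha w(\infty)^2n^{-(\alpha+1)/d}$. Between two consecutive marks there is a step of positive length. Hence, along a path in $Q_n$ of price at most $2+\max D$,
\begin{equation}\label{eq:clock}
\text{clock}\le\delta_n\cdot\#\{\text{short steps completed}\}+\theta_n,\qquad \theta_n=\delta_n+C\kappa_nU^{-\alpha}.
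\end{equation}
By \eqref{eq:sandwich} only such paths matter.

\textbf{Part (c).} Here $\theta_n\to0$. If there is no close pair, \eqref{eq:clock} and Proposition \ref{prop:const}(a) give $\tC\ge w(0)D-o(1)$ on $Q_n\times Q_n$. The probability that there is no close pair tends to $e^{-cU^d}$. Let $U\to0$ and use \eqref{eq:sandwich}.

\textbf{Part (b).} By Skorokhod's theorem, couple so that $\mathcal P_n\to\mathcal P$ almost surely, and draw each sample conditionally on $\mathcal P_n$. Convergence in probability can be tested along subsequences. We may therefore assume that almost surely, for each $\eps$, the conclusions of Proposition \ref{prop:const} with $b_n=1/\log n$ hold for all large $n$. Fix an outcome and an integer $U$. Error terms may now depend on both.

The atoms $(z,u)$ of $\mathcal P$ with $u\le U$ are finite in number, have distinct locations, and satisfy $0<u<U$. Let $G^U$ be defined by \eqref{eq:G} using only these atoms. For large $n$ they correspond one-to-one to the close pairs. The pair of $(z,u)$ converges to $z$ and has length $(u+o(1))n^{-2/d}$. Crossing it at clock time $t$ has price
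\begin{equation}\label{eq:cross}
(1+o(1))u^\alpha n^{-(\alpha+1)/d}w(t)^2=(1+o(1))\kappa^{-1}u^\alpha w(t)^2\delta_n .
\end{equation}
Since $\alpha>1$, we have $\delta_n=o(n^{-2/d})$. Thus any two distinct sample points can be consecutive marks.

For the upper bound, take a nearly optimal itinerary for $G^U(x,y)$ in which consecutive atoms differ. Then $m$ and $t_m$ are bounded uniformly in $x,y$. Travel between the corresponding pairs using Proposition \ref{prop:const}(b), with $a=A(t_j)$ on the $j$th journey. Cross the $j$th pair $\lceil(t_j-t_{j-1})/\delta_n\rceil+1$ times, and mark each arrival that differs from the previous mark. At most one arrival per visit is unmarked, so the clock reads at least $t_j$ on departure. By \eqref{eq:cross}, $\tC\le G^U+o(1)$ on $Q_n\times Q_n$.

For the lower bound, take a nearly optimal marked path. List its short steps in order, and group them into maximal runs that use the same pair. Let $(z_j,u_j)$ be the atom of the $j$th run. Let $t_j$ be $\delta_n$ times the number of short steps in the first $j$ runs. Put $\chi(\theta)=\inf_tw(t+\theta)/w(t)$, a continuous function with $\chi(0)=1$.

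By \eqref{eq:clock} and \eqref{eq:cross}, the steps of run $j$ have total price at least
\[
(1-o(1))\chi(\theta_n)^2\kappa^{-1}u_j^\alpha\int_{t_{j-1}}^{t_j}w^2 .
\]
By \eqref{eq:clock}, \eqref{eq:mono} and Proposition \ref{prop:const}(a), the portion between runs $j$ and $j+1$ has price at least $(1-o(1))\chi(\theta_n)w(t_j)D(z_j,z_{j+1})$. The same holds for the initial and final portions, up to an additive $o(1)$. Altogether
\begin{equation}\label{eq:GU}
\chi(C\kappa U^{-\alpha})^2G^U-o(1)\le\tC\le G^U+o(1)\quad\text{on }Q_n\times Q_n .
\end{equation}
As $U\to\infty$, the continuous functions $G^U$ decrease to the continuous function $G_\kappa$. The convergence is uniform by Dini's theorem, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
\textbf{Part (a).} The map $\lambda\mapsto V_\lambda$ is non-decreasing. It is continuous on $(0,\infty]$ because $\sigma_{\lambda'}/\sigma_\lambda\to1$ uniformly as $\lambda'\to\lambda$. Since $V_\lambda\le t\max\sigma_\lambda+w(t)D$ for every $t$, it tends to $w(\infty)D$ as $\lambda\to0$.

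If $|xy|=\Delta$, every curve from $x$ to $y$ has length at least $\Delta$. As $w$ is not constant on $[0,\Delta]$, formula \eqref{eq:old} gives
\begin{equation}\label{eq:strict}
w(\infty)D(x,y)<V_\infty(x,y)<w(0)D(x,y).
\end{equation}
Thus $\{\lambda:V_\lambda=V_\infty\}=[\lambda_c,\infty]$ for some $\lambda_c\in(0,\infty]$.

Passing to subsequences, we may assume that $\lambda_n\to\lambda$ and $\kappa_n\to\kappa$ in $[0,\infty]$. If $\lambda>0$, Theorem \ref{th:shape} shows that \eqref{eq:classical} holds exactly when $\lambda\ge\lambda_c$. If $\lambda=0$ and $\kappa\in\{0,\infty\}$, it fails by Theorem \ref{th:low} and \eqref{eq:strict}. If $0<\kappa<\infty$, then for every $U$ there is a positive probability that $\mathcal P$ has no atom with $u\le U$. In that case $G^U=w(0)D$, and for large $U$ the bounds \eqref{eq:GU} and \eqref{eq:strict} rule out \eqref{eq:classical}.

Now let $f$ be constant, and put $W(t)=\int_0^tw$. Among curves of duration $|xy|+t$, it is optimal to wait first and then follow a geodesic, since $w$ is non-increasing and $\rho\ge\sigma_\lambda$. Therefore
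\[
V_\lambda(x,y)=\inf_{t\ge0}\big\{\rho W(|xy|+t)-(\rho-\sigma_\lambda)W(t)\big\}.
\]
This equals $V_\infty(x,y)=\rho W(|xy|)$ for all $x,y$ if and only if $1-\sigma_\lambda/\rho\le\vartheta$. Solving for $\lambda$ gives the formula. Note that $w(\infty)/w(0)\le\vartheta\le w(\Delta)/w(0)<1$.

\textbf{Part (b).} Sufficiency is Theorem \ref{th:shape}. For necessity, by (a) it is enough to find, for each $\lambda\in(0,\infty)$, a function $A$ with $\lambda_c>\lambda$. Let $x$ minimize $\rho$, and choose $y$ with $\tau=|xy|\in(0,\Delta/2)$. Take $w=1$ on $[0,\tau]$ and $w=\eta$ on $[(1+\eta)\tau,\infty)$. For small $\eta$,
\[
V_\lambda(x,y)\le(1+\eta)\tau\sigma_\lambda(x)+\eta D(x,y)<\tau\rho(x)\le V_\infty(x,y).
\]

\textbf{Part (c).} Along a subsequence, $b_n\le b_n':=Kn^{-1/d}(\log n)^{1/\gamma}$ for some $K$.

If $\alpha\le d$, then $\gamma=1$. Apply Lemma \ref{le:station} with $b_n'$ in place of $\delta_n$. With high probability $B(z,r)$ contains points $x,y$ with $|xy|\ge b_n'$ and $\tC(x,y)\le w(0)(\sigma_K(z)+\eps)|xy|$. Since $\sigma_K(z)<\rho(z)$, \eqref{eq:Dlocal} and \eqref{eq:Vlocal} show that $\tC(x,y)/V_\lambda(x,y)\le1-c$ when $r$ and $\eps$ are small.

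If $\alpha>d$, put $h=c_1(\log n/n)^{1/d}$ with $c_1$ small. There are at least $cn/\log n$ disjoint balls of radius $h$, and each misses $\Pi^+$ with probability at least $n^{-1/2}$. So with high probability some ball $B(x,h)$ misses $Q_n$. Take $y$ with $|xy|=2b_n'$, and consider a marked path from $x$ to $y$ of price at most $2V_\lambda(x,y)$. By Proposition \ref{prop:lower}(a) its clock stays $o(1)$. Its price is therefore at least $(w(0)-o(1))H_a$ for some $a$.

The first step of positive length has length at least $h$. Cut it at distance $h$ from $x$. The first piece has $H_a=n^{-1/d}(n^{1/d}h)^p\ge cb_n'$. The rest has $H_a\ge(1-o(1))D(x,y)$ by Proposition \ref{prop:const}(a), since $h=o(b_n')$ and $n^{1/d}b_n'/\log n\to\infty$. Hence $\tC(x,y)/V_\lambda(x,y)\ge1+c$.
\end{proof}

\appendix
\section{Proofs of the estimates for the homogeneous model}\label{app}

Let $q(u)$ be the point of $\Xi$ nearest to $u$. The only result on first-passage percolation that we use is the shape theorem (\cite{HN97}, see also \cite[Theorem 1.4]{HN01}): almost surely,
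\[
T(q(0),q(u))/|u|\to\mu\in(0,\infty)\quad\text{as }|u|\to\infty.
\]
For $d=1$ this is the strong law of large numbers. It implies that, for fixed $K$,
\begin{equation}\label{eq:unif}
L^{-1}\sup_{u,v\in B(0,KL)}\big|T(u,v)-\mu|u-v|\big|\to0\quad\text{in probability as }L\to\infty .
\end{equation}
Indeed, for the pseudometric $T(q(u),q(v))$ this follows from the triangle inequality and the shape theorem centred at each point of a finite $\eta L$-net. One then applies \eqref{eq:mink}, since $\sup_{B(0,KL)}|u-q(u)|\le C\log L$ with high probability.

Write $\varpi=\P(\Xi\cap B(0,1)\ne\emptyset)$. We always take $p_0\le\alpha+1$.

\subsection{Proof of Lemma \ref{le:tails}(a)}

Fix a small $\eta>0$ and put $\gamma_p=\min\{1,d/p\}$.

\textbf{A reserve path.} Set $t_0=0$. Let $R_k$ be the least integer $r\ge1$ such that $(t_k,t_k+r]\times[-r,r]^{d-1}$ contains a point of $\Xi$. Let $y_k$ be such a point, and put $t_{k+1}=t_k+R_k$. The $R_k$ are i.i.d., and $\P(R_k>r)\le e^{-r^d}$ for integer $r$. Choose $M\ge1$ such that
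\[
\E\big[R_0^{\alpha+1}e^{R_0^d/2};R_0>M\big]\le\eta,
\]
and let $Y_k=R_k^p\mathbf 1\{R_k>M\}$.

We use the usual truncation for such sums (see \cite{Nagaev}). Put $\theta=\frac12\ell^{\gamma_p-1}$. If $Y_k\le\ell$, then $\theta Y_k\le\frac12Y_k^{\gamma_p}\le\frac12R_k^d$. From $e^x\le1+xe^x$ we get $\E\exp(\theta Y_k\mathbf 1\{Y_k\le\ell\})\le1+\theta\eta$. Hence
\begin{equation}\label{eq:nagaev}
\P\Big(\sum_{k\le\ell}Y_k>3\eta\ell\Big)\le(\ell+1)\P(R_0^p>\ell)+e^{-\theta\eta\ell}\le e^{-c\ell^{\gamma_p}} .
\end{equation}

\textbf{Good blocks.} Call the block $[iL,(i+1)L]$ \emph{good} if two conditions hold. First, $iLe_1$ and $(i+1)Le_1$ are within $L/4$ of $\Xi$. Second, their nearest points are joined by a path in $\Xi\cap B(iLe_1,L')$ with $c_p\le(\mu+\eta)L$ for all $p\in[\alpha,p_0]$.

Let $\eta'=\eta M^{-\alpha-1}$. By the shape theorem we can choose $L\ge2$, then $L'\ge2L$, and then $p_0>\alpha$, so that a block is good with probability at least $1-\eta'$. Goodness has finite range of dependence. Splitting the blocks into residue classes and applying Hoeffding's inequality, we find that with probability at least $1-e^{-c\ell}$ at most $2\eta'\ell/L$ of the blocks in $[0,\ell]$ are not good.

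Retain the good blocks contained in $[L,\ell-L]$. The rest of $[0,\ell]$ consists of intervals, which we call \emph{gaps}. Each gap has length at least $L$, and their total length is at most $3\eta'\ell$.

\textbf{Crossing the gaps.} Assume also that the event in \eqref{eq:nagaev} does not occur. Cross the retained blocks by their good paths, at total cost at most $(\mu+\eta)\ell$. Cross a gap $[g,g']$ by going from $q(ge_1)$ to $q(g'e_1)$ through those $y_k$ for which $[t_k,t_{k+1}]$ meets $[g,g']$. At the two extremities use $0$ and $\ell e_1$ themselves. We have $|y_k-te_1|\le\sqrt dR_k$ and $|y_k-q(te_1)|\le2\sqrt dR_k$ for $t\in[t_k,t_{k+1}]$. So the gap costs at most $C\sum R_k^p$, the sum being over the indices used.

A gap of length $u\ge2$ uses at most $2u$ indices, all at most $\ell$. Moreover, each index is used by at most three gaps. To see this, note that $(t_k,t_{k+1}-1]\times[-(R_k-1),R_k-1]^{d-1}$ contains no point of $\Xi$. An end of a good block lying in $[t_k,t_{k+1}]$ must therefore be within $L/4+1<L$ of $t_k$ or $t_{k+1}$. There are at most two such ends.

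The gaps thus cost at most
\[
C\Big(6\eta'\ell M^p+3\sum_{k\le\ell}Y_k\Big)\le C'\eta\ell
\]
in total, where $C'$ depends only on $d$ and $\alpha$. All the $R_k$ involved are $O(\ell^{1/\alpha})$, so the path stays in $B(0,2\ell)$. Choose $\eta$ with $\mu+(1+C')\eta\le s$. \qed

\subsection{An exponential bound for the lower tail}

\begin{lemma}\label{le:peierls}
For $s<\mu$ there are $c>0$ and $p_0>\alpha$ such that $\P(T_p(\ell)\le s\ell)\le e^{-c\ell}$ for large $\ell$ and all $p\in[\alpha,p_0]$.
\end{lemma}

\begin{proof}
Fix a positive $s'\in(s,\mu)$ and a small $\eta>0$. Call the cube $Lk+[0,L)^d$, $k\in\mathbb Z^d$, \emph{bad} if some $L$-link over $\Xi$ starting in it has $c_p<s'\cdot\operatorname{span}$. This depends only on the points of $\Xi$ within $3L$ of the cube. Let $N$ be their number. Erasing loops shows that a link from $u$ to $v$ starting in the cube has
\[
c_p\ge T(u,v)-(N+1)\sup_{r\le6L}|r^p-r^\alpha|.
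\]
Given $\zeta>0$, by \eqref{eq:unif} we can thus choose $L$ and then $p_0$ so that a cube is bad with probability at most $\zeta$.

Call two cubes adjacent if their indices differ by at most $3$ in each coordinate. There are at most $C_d^m$ connected sets of $m$ cubes containing the cube of the origin. Cubes whose indices are congruent modulo $8$ are bad independently. The probability that one of these sets has more than $\eta m$ bad cubes is therefore at most $(2C_d)^m\zeta^{\eta m/8^d}$, which is at most $e^{-m}$ for small $\zeta$. With probability at least $1-e^{-c\ell}$, this happens for no $m\ge\ell/(7L)$.

On that event, cut any path over $\Xi$ from $0$ to $\ell e_1$ into $L$-links. The cubes in which links start form a connected set, of size $m$ say. Project the chords of the links onto the first axis. The projections cover $[0,\ell]$, and those coming from one cube lie in an interval of length $7L$. Hence $m\ge\ell/(7L)$.

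Let $G$ be the sum of the spans of the links that start in cubes which are not bad. The projection gives $G\ge\ell-7\eta mL$. Counting one link for each such cube gives $G\ge(1-\eta)mL$. Together these yield $G\ge\ell/(1+7\eta/(1-\eta))$. The cost of the path is at least $s'G$, which exceeds $\frac12(s+s')\ell$ for small $\eta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rate}}

Let $I^-(s)\le I^+(s)$ be the lower and upper limits of $-\ell^{-1}\log\P(T(\ell)\le s\ell)$. Both are non-increasing. They are finite: if all the balls $B(jhe_1,h/2)$ with $1\le j\le\ell/h$ meet $\Xi$, then $T(\ell)\le(\ell/h+1)(2h)^\alpha$, which is at most $s\ell$ for small $h$.

Paths between consecutive points of the first axis can be joined by moving their common ends to points of $\Xi$ within distance $1$. By \eqref{eq:mink} and the Harris--FKG inequality,
\begin{equation}\label{eq:concat}
\P\Big(T(\ell_1+\dots+\ell_m)\le\sum_{i=1}^m(\tau_i^{1/\alpha}+4)^\alpha\Big)\ge\varpi^m\prod_{i=1}^m\P(T(\ell_i)\le\tau_i).
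\end{equation}
Use this with many copies of one large length, chosen along a sequence realizing $I^-(s)$, and cross the bounded remainder in a single step. We obtain
\begin{equation}\label{eq:limsup}
I^+(s')\le I^-(s)\quad\text{for }s'>s .
\end{equation}
With the two lengths $\theta\ell$ and $(1-\theta)\ell$, we obtain $I^+(s')\le\theta I^+(s_1)+(1-\theta)I^+(s_2)$ whenever $s'>\theta s_1+(1-\theta)s_2$. Hence $I(s):=\lim_{s'\downarrow s}I^+(s')$ is finite and convex on $(0,\infty)$, and so continuous. Monotonicity now gives $I^+=I$, and \eqref{eq:limsup} gives $I^-=I$.

By \eqref{eq:unif}, $I$ vanishes on $(\mu,\infty)$, and hence at $\mu$. By Lemma \ref{le:peierls} it is positive on $(0,\mu)$. Being convex, it is strictly decreasing on $(0,\mu]$.

It remains to show that $I(0+)=\infty$. Given $K$, choose $\theta$ with $\int_{\R^d}e^{K|u|-\theta|u|^\alpha}du\le\frac12$. Sum $e^{Kc_1(\pi)-\theta c_\alpha(\pi)}$ over the self-avoiding paths $\pi$ over $\Xi$ from $0$ to $\ell e_1$. By the Mecke formula \cite{LP}, this sum has mean at most $2\sup_{r\ge0}e^{Kr-\theta r^\alpha}$. Since $c_1(\pi)\ge\ell$, Markov's inequality gives $I(s)\ge K-\theta s$. Let $s\to0$ and then $K\to\infty$. \qed

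\subsection{Proof of Lemma \ref{le:tails}(b) and (c)}

Fix $s''\in(s,\mu)$. Take a path realizing $F(\ell,s,p)$ and erase its loops. Move its two ends, and its at most two interior vertices outside $\Xi$, to nearest points of $\mathbb Z^d$. There are $O(\ell^{4d})$ choices for these lattice points. By \eqref{eq:mink}, the new path has cost at most $s+o(1)$ times its span.

For a fixed choice of the lattice points, the existence of such a path is an increasing event. Given this event, by the Harris--FKG inequality, $\Xi$ meets the unit balls around the exceptional interior points with probability at least $\varpi^2$. These vertices can then be moved into $\Xi$. Therefore, for large $\ell$ and uniformly in $p\in[\alpha,\alpha+1]$,
\begin{equation}\label{eq:union}
\P(F(\ell,s,p))\le C\ell^{4d}\sup_{\ell'\ge\ell-\sqrt d}\P(T_p(\ell')\le s''\ell').
\end{equation}
Part (b) follows from Lemma \ref{le:peierls}.

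For (c), choose $s<s_1<s''<s'$. Outside an event of probability $e^{-\ell^2}$, the ball $B(0,5\ell)$ contains at most $\ell^{d+1}$ points of $\Xi$. A loop-erased path realizing $F(\ell,s,p)$ then has $N\le\ell^{d+1}+3$ steps. H\"older's inequality gives $c_\alpha\le N^{1-\alpha/p}c_p^{\alpha/p}$, and $N^{1-\alpha/p}\to1$ because $p-\alpha\le K/\ell$. So $F(\ell,s_1,\alpha)$ occurs. By \eqref{eq:union} and Proposition \ref{prop:rate}, this has probability at most $e^{-\ell(I(s'')-o(1))}$. Since $I(s'')>I(s')$, part (c) follows. \qed

\end{document}
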